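# SHARP LIMITS OF ORACLE INFERENCE WITH LATENT MEMBERSHIPS IN RANDOM-DESIGN REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inference in regression with latent groups is usually justified by showing that every membership is recovered, so that the groups may be treated as observed. Under Gaussian design with noise-to-signal ratio $r$, this argument requires $nr\to0$. We determine when its conclusion survives beyond that regime. For any fixed number of groups and dimension $p\lesssim n$, the Le Cam distance between the experiments with latent and with observed memberships is of order $\min(1,r\sqrt p)$. All oracle inference can therefore be reproduced if and only if $pr^2\to0$, however large the sample and however many memberships are wrong. The condition becomes $pr^2+p^2r/n\to0$ if the design must be kept, and $pr\to0$ if the responses must be kept as well. With repeated measurements at a fixed small noise level, the number of measurements needed per unit has a sharp threshold proportional to $\log p$, whereas exact recovery needs order $\log n$. The optimal rate is attained by randomized imputation in two passes.

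## 1 INTRODUCTION

Latent groups are often estimated so that something else can be done with them. An analyst partitions the sample, fits a regression in each part, and reports tests and confidence regions as if the partition had been given. The usual defense of this practice is an *oracle property*, proved by showing that the estimated partition is exactly right with high probability (Bonhomme & Manresa, 2015; Su et al., 2016; Ma & Huang, 2017).

Anonymous (2026) recently showed how demanding that route is. For two groups and Gaussian design, the mis-clustering risk is of order $r$, and exact recovery is possible only if $nr\to0$. That paper closes by suggesting that subsequent inference may need less. This paper finds out how much it needs.

We consider the model

$$y_i=x_i^\top\beta_{z_i}+\sigma\xi_i,\qquad x_i\sim N_p(0,\Sigma),\qquad \xi_i\sim N(0,1),\qquad \mathbb P(z_i=j)=\omega_j,$$

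for $i\in[n]$ and $j\in[K]$, with all the variables $x_i,\xi_i,z_i$ independent. The number of groups $K\ge2$ and a constant $c_0\in(0,1/K]$ are fixed. The parameter $\vartheta=(\beta_1,\dots,\beta_K,\sigma,\omega,\Sigma)$ is unknown and ranges over

$$\Theta(r):=\Big\{\vartheta:\ \Sigma\succ0,\ \sigma>0,\ \min_j\omega_j\ge c_0,\ \min_{j\ne l}\|\beta_j-\beta_l\|_\Sigma\ge\sigma/r\Big\},$$

where $\|h\|_\Sigma^2=h^\top\Sigma h$.

About $nr$ units lie where two regression surfaces nearly meet, and their memberships cannot be recovered. For inference, however, the memberships need only have the right distribution. Labels drawn from the true posterior probabilities would give a data set with exactly the oracle law.

The central difficulty is that these probabilities must be estimated. On each ambiguous unit they are wrong by about $\sqrt{p/n}$. Someone who inspects the individual labels can detect this once $nr\cdot p/n=pr$ is large. Someone who sees only the groupwise sums of squares and products faces a total distortion $nr\sqrt{p/n}$ against sampling noise $\sqrt n$, and detects it only when $r\sqrt p$ is large. We prove that the second calculation is valid in total variation, for $p$ up to a constant multiple of $n$, and that no method improves on it.

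### 1.1 Main results

The *latent experiment* observes $(X,y)$. The *oracle experiment* also observes the partition of $[n]$ induced by $z$. Writing $P_\vartheta^{\rm lat}$ and $P_\vartheta^{\rm or}$ for their laws, define

$$\Delta:=\inf_M\ \sup_{\vartheta\in\Theta(r)}\mathrm{TV}\big(MP_\vartheta^{\rm lat},P_\vartheta^{\rm or}\big),$$

where $M$ ranges over Markov kernels. This is the Le Cam distance between the two experiments (Le Cam, 1986). For every loss with values in $[0,1]$, any oracle procedure can be imitated without the memberships at an additional risk of $\Delta$.

Let $\Delta_X$ be the same infimum over kernels that return $X$ unchanged. It governs inference conditional on the design. Let $\Delta_{X,y}$ be the infimum over kernels that return $(X,y)$ unchanged and only attach a partition. Throughout, $c,C,\kappa,r_0>0$ depend only on $K$ and $c_0$.

**Theorem 1.1 (Limits of oracle inference).** *Suppose that $n\ge C$, $2\le p\le\kappa n$ and $1/n\le r\le1/2$. Then*

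$$c\min(1,r\sqrt p)\le\Delta\le Cr\sqrt p,$$

$$c\min\Big(1,\ r\sqrt p+p\sqrt{r/n}\Big)\le\Delta_X\le C\Big(r\sqrt p+p\sqrt{r/n}+\sqrt{r\log(1/r)}\Big),$$

$$c\min(1,\sqrt{pr})\le\Delta_{X,y}\le C\sqrt{pr}.$$

*Moreover, $\Delta\to1$ whenever $pr^2\to\infty$.*

The range $r\ge1/n$ is the one in which exact recovery fails. Table 1 lists the resulting thresholds.

| Goal | Necessary and sufficient condition |
|---|---|
| Recover every membership (Anonymous, 2026; $K=2$) | $nr\to0$ |
| Reproduce the oracle by attaching labels | $pr\to0$ |
| Reproduce the oracle given the design | $pr^2+p^2r/n\to0$ |
| Reproduce the oracle experiment | $pr^2\to0$ |

Table 1: Thresholds for recovery and for oracle inference.

The last two thresholds separate at $p=n^{2/3}$. When $p\asymp n$, the design-conditional oracle property fails as soon as $nr\ge1$, while the experiments remain equivalent for all $r=o(n^{-1/2})$.

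For a labeling of the sample, the *Gram statistic* $\mathcal G$ lists, for each group, its size and the Gram matrix of its rows $(x_i^\top,y_i)$. The order of the groups is ignored.

**Theorem 1.2 (Imputation).** *Under the conditions of Theorem 1.1, the Gram statistic of the labels returned by Algorithm 3.1 is within total variation distance $Cr\sqrt p$ of the Gram statistic of the true labels, uniformly over $\Theta(r)$.*

Groupwise least squares, $t$ and $F$ tests, ridge regression, the Lasso and best-subset selection are all functions of $\mathcal G$. Run on the imputed groups without correction, they have their joint oracle law up to $Cr\sqrt p$.

Now let each unit supply $T$ measurements, with independent covariates and errors and a common membership. Thus $y_i=X_i\beta_{z_i}+\sigma\xi_i$, with $X_i\in\mathbb R^{T\times p}$ and $\xi_i\sim N(0,I_T)$. Put

$$q:=\Big(1+\frac1{4r^2}\Big)^{-T/2},\qquad T^*:=\frac{\log p}{\log(1+1/(4r^2))}.$$

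For $T=1$ we have $q\asymp r$.

**Theorem 1.3 (Repeated measurements).** *If $p\ge2$, $r\le r_0$ and $T^2(p+\log n)\le\kappa n$, then*

$$c\min(1,T^{-3/2}q\sqrt p)-Ce^{-cn}\le\Delta\le CT^{5/2}q\sqrt p+Cn^{-2}.$$

*Fix $r$ and $\delta>0$, and let $n\to\infty$ under these conditions. If $p\to\infty$, then $\Delta\to0$ for $T\ge(1+\delta)T^*$ and $\Delta\to1$ for $T\le(1-\delta)T^*$. If $p$ is bounded, then $\Delta\to0$ if and only if $T\to\infty$.*

### 1.2 Related literature

**Inference after grouping.** The oracle results cited above pass through uniformly correct classification. Dzemski & Okui (2021) obtain convergence rates that allow some misclassification, and Nishi & Okui (2026) account for membership uncertainty in inference on unit-specific coefficients. For mixed regression, estimation at the rate $\sigma\sqrt{p/n}$ is known up to logarithms (Chen et al., 2014; Kwon & Caramanis, 2020). To our knowledge, no necessary and sufficient condition was known for reproducing the whole oracle experiment.

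**The value of labels.** In fixed dimension, labeled and unlabeled samples can be compared through Fisher information (O'Neill, 1978; Castelli & Cover, 1996). The normal approximations behind such comparisons generally need $p^2\ll n$, or $p^{3/2}\ll n$ for a single functional after jackknifing (Portnoy, 1988; Lin et al., 2024). Our proofs do not use a normal approximation.

**Simulating one experiment from another.** Sample amplification enlarges a Gaussian location sample by a fraction of order $p^{-1/2}$, using sufficiency (Axelrod et al., 2020; 2024). This is the closest precedent for the scale $r\sqrt p$. In our problem no clean labeled sample is available, and which labels are lost depends on the responses and the unknown parameter. Lou et al. (2025) give other efficient reductions between statistical models.

We borrow several devices. Drawing labels from fitted probabilities goes back to stochastic EM and pseudo-class draws (Celeux & Diebolt, 1985; Bandeen-Roche et al., 1997). Converting one half of a sample and then using it to convert the other follows Nussbaum (1996). The gain in total variation from passing to sums is familiar from the theory of convolutions (Roos, 2010).

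Section 2 gives the lower bounds, Section 3 the algorithm, and Sections 4 and 5 its analysis. Proofs are in the appendices.

## 2 INFORMATION-THEORETIC LIMITS

**Proposition 2.1 (Lower bounds).** *Let $n\ge C$, $2\le p\le\kappa n$ and $r\le1/2$.*

*(i) For every $T$, $\Delta\ge c\min(1,T^{-3/2}q\sqrt p)-Ce^{-cn}$. If $T^{-3/2}q\sqrt p\to\infty$, then $\Delta\to1$.*

*(ii) If $T=1$ and $nr\ge1$, the lower bounds for $\Delta_X$ and $\Delta_{X,y}$ in Theorem 1.1 hold.*

*Remark 2.2.* The proof translates all regression vectors by a common unknown vector. When $T=1$, two posterior draws of the labels give oracle estimates of this vector at standardized squared distance about $pr$. No estimate can be close to both, so the oracle's chi-square pivot acquires a noncentrality of order $pr$. Its standard deviation is of order $\sqrt p$, which gives $r\sqrt p$. If the design is kept, the pivot can be restricted to the span of the ambiguous covariates. The standard deviation then drops to order $\sqrt{\min(nr,p)}$, which produces the term $p\sqrt{r/n}$. See Appendix B.

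*Remark 2.3.* Fact B.1 shows that the Bayes error for one membership can be as large as $cq/\sqrt T$. At fixed $r$, exact recovery therefore needs $T\ge(2-o(1))\log n/\log(1+1/(4r^2))$. This is at least about twice $T^*$.

## 3 IMPUTATION ALGORITHM

A *pilot* is a triple $\eta=(b,s,w)$ estimating $(\beta,\sigma,\omega)$. It defines the probabilities

$$\pi_j^\eta(X_i,y_i)\propto w_j\exp\big(-\|y_i-X_ib_j\|^2/(2s^2)\big),\qquad j\in[K].$$

We write $\pi$ for these probabilities at the true parameter. The *refit* of $m$ labeled units is the pilot in which $b_j$ is the least-squares fit in group $j$, $w_j$ is the proportion of that group, and $s^2=\mathrm{RSS}/(mT-Kp)$. It is a function of the Gram statistic.

**Algorithm 3.1 (Two-pass imputation).** Split the units into halves $I_1$ and $I_2$.

(i) **Initialization.** Compute a pilot $\eta_1$ from $I_1$ as in Section 5.

(ii) **First pass.** Draw labels for $I_2$ independently from $\pi^{\eta_1}$. Let $\eta_2$ be the refit of $I_2$.

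(iii) **Second pass.** Draw labels for $I_1$ independently from $\pi^{\eta_2}$. Return all $n$ labels.

To obtain a complete synthetic oracle sample, multiply the stacked rows of each imputed group by an independent Haar orthogonal matrix, and then shuffle the units.

Apart from the starting value in Section 5, computing the labels costs $O(nTp^2)$ operations. Drawing them at random matters. The bias of hard classification is classical (Bryant & Williamson, 1978), and here it brings back a restriction on $n$.

**Proposition 3.2 (Least-squares partitions).** *Let $T=1$, $p\le\kappa n$ and $r\le r_0$, and let the closest two components be at distance exactly $\sigma/r$. If $nr^2\to\infty$, the minimum of the residual sum of squares over all partitions into $K$ groups satisfies*

$$\frac{\mathrm{RSS}_{\min}/\sigma^2-(n-Kp)}{\sqrt n}\to-\infty\quad\text{in probability}.$$

Under the true partition this ratio is $O_P(1)$. In the range $n^{-1/2}\ll r\ll p^{-1/2}$, clusterwise least squares thus fails to reproduce the oracle law, while Algorithm 3.1 succeeds.

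## 4 FROM CALIBRATED LABELS TO THE ORACLE LAW

All our procedures are equivariant under linear changes of $x$ and rescaling of $y$. We therefore analyze them with $\Sigma=I$ and $\sigma=1$. After naming the groups to give the best match, define the errors of a pilot by

$$\varepsilon_0:=|\log s|+\max_j|\log(w_j/\omega_j)|,\qquad \varepsilon:=\varepsilon_0+\max_j\|b_j-\beta_j\|.$$

Fix a pilot, and let $V$ be the span of all $\beta_j$ and $b_j$. Its dimension is $d\le2K$. For a generic unit $(X,y)$, let $U\in\mathbb R^{T\times d}$ hold the coordinates of $X$ in an orthonormal basis of $V$, and let $X^\perp$ hold the remaining coordinates. Set

$$F_j:=[\,U,\ y-X\beta_j\,]\in\mathbb R^{T\times(d+1)}.$$

Given $z=j$, this matrix has independent standard Gaussian entries. For a labeling rule $\tilde\pi=\tilde\pi(U,y)$, define

$$\mathrm{Cal}(\tilde\pi):=\sum_j\mathbb E\big[(1+\|F_j\|^2)\,|\tilde\pi_j-\pi_j|\big].$$

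Matrix norms are Frobenius norms unless stated otherwise.

**Lemma 4.1 (Transfer).** *If $m$ units are labeled independently by $\tilde\pi$, their Gram statistic is within total variation distance $C\sqrt{Tm}\,\mathrm{Cal}(\tilde\pi)$ of its oracle law.*

The dimension does not appear in this bound, although $\mathcal G$ has order $p^2$ entries.

**Lemma 4.2 (Calibration).** *If $\varepsilon\le c/T$, then*

$$\mathrm{Cal}(\pi^\eta)\le CT^2q\,\varepsilon,\qquad \mathbb E\sum_j\Big(\sqrt{\pi_j^\eta}-\sqrt{\pi_j}\Big)^2\le CT^2q\,\varepsilon^2.$$

Keeping the design requires a different rule, because each label must then have the right probabilities conditional on its covariate.

**Lemma 4.3 (Keeping the design).** *Let $T=1$, $p\le\kappa n$, $1/n\le r\le r_0$ and $\varepsilon\le c$. For $n/3\le m\le n$, there is a kernel depending only on $\eta$ that keeps the design and converts $m$ latent units into $m$ oracle units with total variation error at most*

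$$C\Big(r\sqrt n\,\varepsilon+\sqrt{pr}\,\varepsilon+\sqrt{nr}\,(\varepsilon^2+\varepsilon_0)+\sqrt{r\log(1/r)}\Big).$$

Lemmas 4.1 and 4.2 are proved in Appendix C, and Lemma 4.3 in Appendix D.

## 5 INITIALIZATION

We need a pilot with error $\sqrt{p/n}$ and no logarithmic factor. It uses only the first measurement of each unit. Let $m_0=\lceil C_0(p+\log n)\rceil$ for a large constant $C_0$. Divide the available half-sample into batches of sizes $m_0,m_0,2m_0,4m_0,\dots,2^Lm_0$, with $L$ as large as possible.

On the first batch, compute a starting value $b$ by minimizing $\sum_i\min_j(y_i-x_i^\top b_j)^2$. On the second, assign each unit to the nearest fitted surface and refit. On each later batch, draw labels from the current $\pi^\eta$ and refit.

**Proposition 5.1.** *If $r\le r_0$ and $p+\log n\le\kappa n$, the final pilot satisfies*

$$\mathbb P\Big(\varepsilon>C\sqrt{(p+t)/n}\Big)\le Ce^{-t},\qquad 1\le t\le2\log n.\tag{1}$$

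*Remark 5.2.* The proof only requires the starting value to satisfy $\max_j\|b_j-\beta_j\|_\Sigma\le C\sigma$ with probability $1-Cn^{-2}$. For $K=2$, put $\Lambda=\|\beta_1-\beta_2\|_\Sigma$. Theorem 5.3 and Lemma D.7 of Anonymous (2026) give a spectral start with error $O(\Lambda)$, after which each hard least-squares step halves the error up to an additive $C\sigma$. Running $O(\log(\Lambda/\sigma))$ such steps gives a valid starting value, so the whole procedure takes polynomial time for two groups.

Appendix E proves Proposition 5.1 and completes the proofs of the theorems.

## 6 DISCUSSION

Exact recovery is governed by the number of units, and oracle inference by the number of parameters. At a fixed noise level, a larger sample makes exact recovery less likely but leaves the order of the Le Cam distance unchanged.

Our results have several limitations. Memberships are random, and the design and errors are Gaussian. The bounds for $\Delta_X$ identify its threshold but differ by the term $\sqrt{r\log(1/r)}$. For $K\ge3$ our starting value uses exhaustive search. We have also not identified the limit of $\Delta$ when $r\sqrt p$ tends to a positive constant.

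## A AUXILIARY RESULTS

We use the following known results.

**Fact A.1** (Anderson, 1955). *If $Y$ is a centered Gaussian vector and $\varphi$ is bounded and nonincreasing, then $\mathbb E\varphi(\|Y+th\|^2)$ is nonincreasing in $t\ge0$, for every $h$.*

**Fact A.2** (Kontorovich, 2025). *For a numerical constant $c>0$,*

$$\mathrm{TV}\Big(\bigotimes_iP_i,\bigotimes_iQ_i\Big)\ge c\min\Big(1,\Big(\sum_i\mathrm{TV}(P_i,Q_i)^2\Big)^{1/2}\Big).$$

**Fact A.3** (Zamir & Feder, 1993). *Let $\zeta$ have independent coordinates with finite variances and differential entropies. If $BB^\top=I$ and $B$ has columns $B_i$, then $h(B\zeta)\ge\sum_i\|B_i\|^2h(\zeta_i)$.*

Since $\mathbb E\|B\zeta\|^2=\|B\,\mathbb E\zeta\|^2+\sum_i\|B_i\|^2\mathrm{Var}\,\zeta_i$, this implies

$$\mathrm{KL}\big(B\zeta\,\|\,N(0,I)\big)\le\tfrac12\|B\,\mathbb E\zeta\|^2+\sum_i\|B_i\|^2\,\mathrm{KL}\big(\zeta_i\,\|\,N(0,1)\big).\tag{2}$$

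**Fact A.4** (Anonymous, 2026, Lemma A.3). *Fix $\tau\in(0,1)$, and let $p/m$ be small enough in terms of $\tau$. With probability $1-Ce^{-cm}$, every set of at least $\tau m$ rows of an $m\times p$ standard Gaussian matrix has Gram matrix at least $cmI$. Here $c$ and $C$ depend on $\tau$.*

## B INFORMATION-THEORETIC LOWER BOUNDS

Restrict to the subfamily with $\Sigma=I$, $\sigma=1$, $\omega_j=1/K$ and

$$\beta_j=(j/r,\ \mu),\qquad\mu\in\mathbb R^{p-1}.$$

In the oracle experiment, ordering the groups by their first fitted coefficient recovers their names with probability $1-Ce^{-cn}$. Applying this rule to the output of a kernel, we may assume that the kernel returns named labels. This adds $Ce^{-cn}$ to its error, which is absorbed when $T=1$ and $nr\ge1$. Let $\mathrm{err}$ be the resulting worst-case total variation error over $\mu$.

Put $N=nT$. Let $G_i\in\mathbb R^T$ be the first column of $X_i$, and stack the other columns into $Z\in\mathbb R^{N\times(p-1)}$. Then

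$$y=Z\mu+a(z)+\xi,\qquad a(z)_i=z_iG_i/r.$$

Define

$$W=Z^\top Z,\qquad \Pi=ZW^{-1}Z^\top,\qquad\hat\mu(z)=W^{-1}Z^\top(y-a(z)).$$

Let $\tilde\mu$ be the same estimator computed from the kernel's output.

Give $\mu$ the prior $N(0,\tau^2I)$. As $\tau\to\infty$, the law of $\mu-\hat\mu(z)$ given $(X,y,z)$ approaches $N(0,W^{-1})$ in expected total variation. We omit terms that vanish in this limit.

Given $(X,y,\mu,\tilde\mu)$, let $z'$ be an independent copy of $z$, and put $v=a(z)-a(z')$. The posterior of the labels depends only on $G$ and $y-Z\mu$, so $(G,v)$ is independent of $Z$. Moreover,

$$Z\big(\hat\mu(z')-\hat\mu(z)\big)=\Pi v.$$

For any fixed $v_0\neq0$, the ratio $\|\Pi v_0\|^2/\|v_0\|^2$ has law $\mathrm{Beta}(\frac{p-1}2,\frac{N-p+1}2)$. Hence

$$\mathbb P\big(\|\Pi v_0\|^2\ge c\|v_0\|^2p/N\big)\ge0.9,\tag{3}$$

and this probability tends to one if $p\to\infty$.

**Fact B.1 (Ambiguous units).** *Put $m_i=\|G_i\|/r$. On $\{m_i\ge1\}$, we have $\mathbb P(z_i\ne z_i'\mid G_i)\ge cm_i^{-1}e^{-m_i^2/8}$. Consequently,*

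$$\alpha:=\mathbb P(z_i\neq z_i',\ m_i\ge1)\ge cq/\sqrt T.$$

*Proof.* Given $z_i=1$, the log-odds of label 2 against label 1 equal $m_i\zeta-m_i^2/2$, with $\zeta\sim N(0,1)$. They lie in $[-1,0]$ with probability at least $cm_i^{-1}e^{-m_i^2/8}$. The log-posterior is concave in the label, so on this event label 1 is the mode and label 2 has probability at least $1/(eK)$.

For the second claim, $\mathbb Ee^{-m_i^2/8}=q$. Under the law tilted by $e^{-m_i^2/8}$, we have $m_i^2\sim\chi^2_T/(r^2+1/4)$. The tilted mean of $m_i^{-1}\mathbf I(m_i\ge1)$ is therefore at least $c/\sqrt T$. □

**Fact B.2 (Shifted balls).** *Let $Y\sim N(0,S)$ with $S\preceq2I$. Suppose that $\mathbb P(|\|Y\|^2-t_0|\le\lambda)\ge1/2$, where $\lambda$ exceeds a large numerical constant. For $\varphi(t)=(1+e^{(t-t_0)/\lambda})^{-1}$ and every $h$,*

$$\mathbb E\varphi(\|Y\|^2)-\mathbb E\varphi(\|Y+h\|^2)\ge c\min(1,\|h\|^2/\lambda).$$

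*Proof.* By Fact A.1, we may assume $\|h\|^2\le\lambda$. Expand in $2h^\top Y$. The linear term has mean zero by symmetry, and $|\varphi''|\le\lambda^{-2}$. Thus

$$\mathbb E\varphi(\|Y+h\|^2)\le\mathbb E\varphi(\|Y\|^2+\|h\|^2)+4\|h\|^2/\lambda^2.$$

The first term on the right is at most $\mathbb E\varphi(\|Y\|^2)-c\|h\|^2/\lambda$. For large $\lambda$, this decrease dominates the second term. □

### B.1 Proof of Proposition 2.1(i)

In the oracle experiment, $Q=N\|\hat\mu(z)-\mu\|^2$ has the law of $N\chi^2_{p-1}/\chi^2_{N-p+2}$, with independent numerator and denominator. Put $t_0=N(p-1)/(N-p+2)$ and $\lambda=C\sqrt p$. For large $C$, we have $\mathbb P(|Q-t_0|\le\lambda)\ge0.99$. Hence the event

$$\mathcal W=\big\{NI/2\preceq W\preceq2NI,\ \ \mathbb P(|Q-t_0|\le\lambda\mid W)\ge1/2\big\}$$

has probability at least $0.9$.

Compare the mean of $\varphi(N\|\tilde\mu-\mu\|^2)$ with its oracle value $\mathbb E\varphi(Q)$. Condition on $(X,y,z,\tilde\mu)$, and use Fact B.2 on $\mathcal W$ and Fact A.1 off it. This gives

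$$\mathrm{err}\ge c\,\mathbb E\Big[\mathbf I(\mathcal W)\min\big(1,N\|\tilde\mu-\hat\mu(z)\|^2/\sqrt p\big)\Big].$$

The same bound holds with $z'$ in place of $z$. Adding the two and using the triangle inequality and (3), we obtain

$$\mathrm{err}\ge c\,\mathbb E\big[\mathbf I(\mathcal W)\min(1,\|\Pi v\|^2/\sqrt p)\big]\ge c\,\mathbb E\min\big(1,\|v\|^2\sqrt p/N\big).$$

Now $\|v\|^2$ dominates a $\mathrm{Bin}(n,\alpha)$ variable. Using $\min(1,t)\ge1-e^{-t}$ gives $\mathrm{err}\ge c\min(1,\alpha\sqrt p/T)$. With Fact B.1, this proves the first claim.

Suppose that $\alpha\sqrt p/T\to\infty$. Then $p\to\infty$ and $n\alpha\to\infty$, so $N\|\hat\mu(z)-\hat\mu(z')\|^2/\sqrt p\to\infty$ in probability. Since $z$ and $z'$ are conditionally independent copies, for every $\rho>0$,

$$\mathbb P(\|\hat\mu(z)-\tilde\mu\|\le\rho)^2\le\mathbb P(\|\hat\mu(z)-\hat\mu(z')\|\le2\rho).$$

Thus $H:=N\|\hat\mu(z)-\tilde\mu\|^2$ satisfies $H/\sqrt p\to\infty$ in probability. It follows that

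$$N\|\tilde\mu-\mu\|^2-t_0=H+O_P(\sqrt H+\sqrt p).$$

In the oracle experiment the left side is $O_P(\sqrt p)$. Hence $\mathrm{err}\to1$. □

### B.2 Proof of Proposition 2.1(ii)

**Kernels that keep $X$.** Let $A=\{i:1\le m_i\le2\}$. Let $\Pi_A$ project onto the span of the columns of $\Pi$ indexed by $A$. Its rank is $k\le\min(|A|,p)$. The matrices $Z$ and $\Pi_A$ are unchanged by the kernel, and $\Pi_AZ(\mu-\hat\mu(z))$ is conditionally standard Gaussian in dimension $k$.

Apply the preceding argument to $\|\Pi_AZ(\tilde\mu-\mu)\|^2$, with $t_0=k$ and $\lambda=C\sqrt k$. It gives

$$\mathrm{err}\ge c\,\mathbb E\big[\mathbf I(k\ge1)\min(1,\|\Pi_Av\|^2/\sqrt k)\big].$$

Write $v=v_A+v_{A^c}$. Given $X$, the two parts are independent and symmetric. With conditional probability at least $1/2$ given $(X,v_A)$, we therefore have $\|\Pi_Av\|\ge\|\Pi_Av_A\|=\|\Pi v_A\|$.

By Fact B.1, $\|v_A\|^2$ dominates a binomial variable with mean at least $cnr$. Since $nr\ge1$, the Paley–Zygmund and Markov inequalities give $\|v_A\|^2\ge cnr$ and $|A|\le Cnr$ with probability at least $c$. By (3),

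$$\mathrm{err}\ge c\min\Big(1,\frac{pr}{\sqrt{\min(nr,p)}}\Big),$$

which is the claimed bound.

**Kernels that keep $(X,y)$.** Let $P_\mu$ be the law of the labels given $(X,y,\mu)$. Given $(X,y,z)$, draw an independent copy $\mu'$ of $\mu$. The kernel's conditional label law is within $\mathrm{err}$ of both $P_\mu$ and $P_{\mu'}$ on average, so

$$2\,\mathrm{err}\ge\mathbb E\,\mathrm{TV}(P_\mu,P_{\mu'}).$$

In the limit $\tau\to\infty$, the vector $u=Z(\mu'-\mu)$ equals $\Pi(\xi+g)$, with $g$ an independent standard Gaussian vector.

Let $A'=\{i\in A:z_i=1,\ |\xi_i|\le1\}$. For $i\in A'$, the posterior probability of label 1 is monotone in $y_i$. Its derivative is at least $c$ in absolute value within distance one of the observed response. The $i$th marginals of $P_\mu$ and $P_{\mu'}$ therefore differ by at least $c\min(1,|u_i|)$.

By (3) for a coordinate vector, $\mathbb P(u_i^2\ge cp/n\mid G,\xi,z)\ge1/2$. With conditional probability at least $1/3$, this inequality holds for a quarter of the indices in $A'$. Also, $|A'|\ge cnr$ with probability at least $c$. Fact A.2 now gives $\mathrm{err}\ge c\min(1,\sqrt{pr})$. □

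## C TRANSFER AND CALIBRATION

### C.1 Proof of Lemma 4.1

**Step 1. Reduction to fixed dimension.** Under both the imputed and the oracle law, the matrices $X_i^\perp$ are standard Gaussian and independent of all labels and all $(U_i,y_i)$. In group $j$, of size $n_j$, stack the matrices $F_j$ into $F$ and the matrices $X^\perp$ into $Z$.

The Gram matrix of the group is a fixed function of $(F^\top F,F^\top Z,Z^\top Z)$. By rotation invariance, the conditional law of this triple depends only on $n_j$ and $F^\top F$. The groups are conditionally independent. It therefore suffices to compare the two laws of

$$\mathcal R=\Big(n_j,\ \sum_{i\text{ labeled }j}F_{ij}^\top F_{ij}\Big)_{j\in[K]}.$$

This is a sum of independent contributions $\gamma(j,F)$, one for each unit. If $P'$ and $P$ denote the imputed and oracle laws of $(j,F_j)$, then

$$\int(1+\|F\|^2)\,|dP'-dP|=\mathrm{Cal}(\tilde\pi).\tag{4}$$

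**Step 2. Smoothness of oracle sums.** Let $\mathcal R_M$ be the sum over $M$ oracle units. We claim that

$$\mathrm{TV}\big(\mathcal R_M+\gamma(j,F),\ \mathcal R_{M+1}\big)\le\frac{C\sqrt T(1+\|F\|^2)}{\sqrt{M+1}}.\tag{5}$$

This is trivial for bounded $M$. For the count vectors, the likelihood ratio is $n_j/((M+1)\omega_j)$, so their distance is at most $C/\sqrt M$. We may also discard the event $n_j<c_0M/2$, whose probability is $O(1/M)$.

Given equal counts, only block $j$ differs. It is $S+F^\top F$ on one side and $S+S'$ on the other. Here $S$ and $S'$ are independent standard Wishart matrices of dimension $d+1$, with $\nu=T(n_j-1)$ and $T$ degrees of freedom.

For large $\nu$, the density of $S$ is continuously differentiable on the space of symmetric matrices. Its logarithmic gradient is $((\nu-d-2)S^{-1}-I)/2$, whose expected norm is $O(\nu^{-1/2})$. Hence $\mathrm{TV}(S+A,S)\le C\|A\|/\sqrt\nu$ for every symmetric $A$. Taking $A=F^\top F$ and $A=S'$ proves (5).

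**Step 3. Replacement.** Replace the imputed units by oracle units one at a time. Consider the step at which $M$ units have already been replaced, and fix a test function with values in $[0,1]$.

By (5), its conditional mean given the current unit's pair $(j,F)$ differs from a constant by at most the right side of (5). Constants integrate to zero against $P'-P$. By (4), this step therefore costs at most $C\sqrt T\,\mathrm{Cal}(\tilde\pi)/\sqrt{M+1}$. Summing over $0\le M<m$ proves the lemma. □

### C.2 Proof of Lemma 4.2

Join the true parameter to $\eta$ by a path that is linear in $(b,\log s,\log w)$. Along this path, write $e_j=(y-Xb_j)/s$, $\ell_j=\log w_j-\|e_j\|^2/2$ and $p_j\propto e^{\ell_j}$. A dot denotes the derivative along the path. We have

$$|\dot\ell_j|\le C\varepsilon(1+\|F_j\|^2),\qquad\big|\|e_j\|^2-\|y-X\beta_j\|^2\big|\le C\varepsilon\|F_j\|^2.$$

Condition on $z=k$, and put $R_j=1+\|F_j\|^2+\|F_k\|^2$. The identity

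$$\dot p_j=p_j(\dot\ell_j-\dot\ell_k)-p_j\sum_lp_l(\dot\ell_l-\dot\ell_k),$$

together with $R_k\le2R_l$ and Cauchy–Schwarz, gives

$$\sum_j(1+\|F_j\|^2)|\dot p_j|\le C\varepsilon\sum_{j\ne k}p_jR_j^2,\qquad\sum_j\frac{\dot p_j^2}{p_j}\le C\varepsilon^2\sum_{j\ne k}p_jR_j^2.$$

Both claims follow by integrating along the path, once we show that

$$\mathbb E[p_jR_j^2\mid z=k]\le CT^2q,\qquad j\ne k.\tag{6}$$

Since $p_j\le\min(1,e^{\ell_j-\ell_k})$, we have $p_j\le Ce^{(\|e_k\|^2-\|e_j\|^2)/4}$. Also, $R_j^2\le CT^2e^{c'R_j/T}$ for any small fixed $c'>0$. The resulting bound on $p_jR_j^2$ factorizes over the $T$ measurements.

Let $\theta\in\mathbb R^d$ represent $\beta_k-\beta_j$, and for one measurement put

$$\mathcal Q(u,\xi)=\tfrac12\|u\|^2+\tfrac14\xi^2+\tfrac14(\xi+u^\top\theta)^2.$$

If $c'$ and $T\varepsilon$ are small, the perturbations from $\varepsilon$ and $c'$ add at most $\mathcal Q/(2T)$ to the exponent. The left side of (6) is thus at most

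$$CT^2\Big[(2\pi)^{-\frac{d+1}2}\int e^{-(1-\frac1{2T})\mathcal Q}\Big]^T=CT^2\Big(1-\frac1{2T}\Big)^{-\frac{T(d+1)}2}\Big(1+\frac{\|\theta\|^2}4\Big)^{-T/2}.$$

Since $\|\theta\|\ge1/r$, this proves (6). □

## D KEEPING THE DESIGN

This appendix proves Lemma 4.3.

*Proof idea.* We adjust the labeling rule so that, given $x$, the label probabilities are insensitive to first order to errors in the regression vectors. This is a form of Neyman orthogonalization. The fitted coefficients are then controlled by (2), and the residual sum of squares by the units with large margins.

**Step 1. A rule for one unit.** Fix $x$, and put

$$t_j=\frac{y-x^\top b_j}s,\qquad g=\min_{j\ne l}|t_j-t_l|,\qquad u=\varepsilon_0+\max_j|x^\top(b_j-\beta_j)|.$$

The gap $g$ does not depend on $y$. Let $\mathbb E_0$ denote expectation over $y$ under the fitted mixture. Define vectors $\psi,\chi\in\mathbb R^K$ by

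$$\psi_k=\pi_k^\eta t_k,\qquad\chi_k=t_k\mathbf I(|t_k|\le1)-\mathbb E_0[t_k\mathbf I(|t_k|\le1)].$$

Thus $\psi/s$ is the score for the $K$ means. Put $h_j=\mathbb E_0[\pi_j^\eta\psi]$ and $\Gamma=\mathbb E_0[\chi\psi^\top]$.

For $k\neq j$, the $k$th entry of $h_j$ is bounded by $C\int|t_k|e^{-(t_j^2+t_k^2)/4}\,dy\le Ce^{-g^2/16}$. Since $\sum_jh_j=0$, the remaining entry obeys the same bound. As $g\to\infty$, the matrix $\Gamma$ converges uniformly to a positive constant times $\mathrm{diag}(w)$.

For $g$ above a large constant $g_0$, set

$$a=e^{-g^2/40},\qquad\rho_j(y)=w_j-\frac{1-a}a\,h_j^\top\Gamma^{-1}\chi(y).$$

For $g\le g_0$, set $a=1$ and $\rho=w$. In both cases $\rho$ is a probability vector with $\rho_j\ge w_j/2$ and $\mathbb E_0\rho=w$.

The rule is as follows. With probability $1-a$, draw a label from $\pi^\eta$ and keep $y$. With probability $a$, draw a label $j$ from $\rho(y)$ and replace $y$ by a fresh $N(x^\top b_j,s^2)$ variable. By construction,

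$$\mathbb E_0\big[((1-a)\pi_j^\eta+a\rho_j)\,\psi\big]=0.\tag{7}$$

**Step 2. The error for one unit.** Let $\phi$ collect the $K$ means, the scale and the weights. Under $\phi$, let $P_\phi(j,y)$ be the oracle density and $P'_\phi(j,y)$ the density of the output. Then

$$P_\phi'(j,y)-P_\phi(j,y)=(1-a)\sum_{l\ne j}\big[\pi_j^\eta P_\phi(l,y)-\pi_l^\eta P_\phi(j,y)\big]+a\Big[\mathbb E_\phi\rho_j\,\frac{e^{-t_j^2/2}}{s\sqrt{2\pi}}-P_\phi(j,y)\Big].$$

This difference vanishes at the fitted value of $\phi$.

On the segment between the fitted and true values, $P_\phi(l,y)$ and its first two derivatives in $\phi$ are bounded by $Ce^{Cu^2-0.45t_l^2}$, provided $\varepsilon_0$ is small. We also have

$$\pi_j^\eta\le Ce^{0.4(t_l^2-t_j^2)},\qquad\pi_l^\eta\le Ce^{0.05(t_j^2-t_l^2)},\qquad t_j^2+t_l^2\ge g^2/2.$$

The first two derivatives of $P'_\phi(j,y)-P_\phi(j,y)$ are therefore bounded by $Ce^{Cu^2-g^2/40-0.35t_j^2}$.

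At the true value, $P(j,y)\ge ce^{-Cu^2-0.55t_j^2}$. The label probability satisfies $P'(j)\ge ce^{-Cu^2}$, because $\pi_j^\eta\ge w_je^{-t_j^2/2}$ and $\rho_j\ge w_j/2$.

Put $A=C_1e^{C_1u^2-g^2/40}$, with $C_1$ large. Taylor's formula, with (7) for the first bound, gives

$$|P'(j)-\omega_j|\le A(u^2+\varepsilon_0),\qquad\chi^2\big(Q_j\,\|\,N(0,1)\big)\le\delta^2,\quad\delta:=Au.\tag{8}$$

Here $Q_j$ is the law of the output response minus $x^\top\beta_j$, given $x$ and output label $j$.

These quantities depend on $x$ only through $U$. We have $u\le\varepsilon(1+\|U\|)$ and $\|b_j-b_l\|\ge1/(2r)$. For small $\varepsilon$, integrating first along each direction $b_j-b_l$ gives

$$\mathbb E\big[(A+A^2)(1+\|U\|)^4\big]\le Cr.\tag{9}$$

**Step 3. The labels.** Apply the rule independently to the $m$ units. By (8), (9) and Pinsker's inequality, replacing the law of the labels given $X$ by $\omega^{\otimes m}$ costs at most $C\sqrt{nr}(\varepsilon^2+\varepsilon_0)$.

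After this replacement, the design and labels have their oracle law. Given them, the true residuals $\zeta_i$ of the output are independent and satisfy (8).

Call a unit *clear* if $g\ge\log(1/r)$. A unit fails to be clear with probability at most $Cr\log(1/r)$. For small $r_0$, we also have $\mathbb E[\delta^2\mathbf I(\text{clear})]\le Cr^2\varepsilon^2$. At a further cost of $Cr\sqrt n\,\varepsilon$, we may therefore take $\zeta_i\sim N(0,1)$ on all clear units.

**Step 4. The fitted coefficients.** Let $D\in\mathbb R^{m\times Kp}$ be the block design given by the labels. Outside an event of probability $Ce^{-cn}$, we have $D^\top D\succeq cnI$, and every group has at least $cn\ge2p$ clear units.

Put $B=(D^\top D)^{-1/2}D^\top$, so that $\|B_i\|^2\le C\|x_i\|^2/n$. The conditional mean $\bar\zeta_i$ of $\zeta_i$ depends only on $U_i$ and the label, and $|\bar\zeta_i|\le\delta_i$. The vector $D^\top\bar\zeta$ is a sum of independent terms whose components orthogonal to $V$ are centered. By (9),

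$$\mathbb E\|D^\top\bar\zeta\|^2\le n^2\big(\mathbb E\|U\|\delta\big)^2+n\,\mathbb E\|x\|^2\delta^2\le C(n^2r^2+npr)\varepsilon^2.$$

The second term of (2) has mean at most $Cpr\varepsilon^2$ on the good event. By Pinsker's inequality, the conditional law of $B\zeta$ is within expected distance $C(r\sqrt n+\sqrt{pr})\varepsilon$ of $N(0,I)$.

**Step 5. The residual sum of squares.** Let $k$ be the number of units that are not clear. The residual space of the clear units is contained in the full residual space. Hence

$$\mathrm{RSS}=\mathrm{RSS}_{\rm clear}+\zeta^\top H\zeta,$$

where $H$ is an orthogonal projection of rank $k$. The first term is $\chi^2_\nu$ with $\nu\ge cn$, and it is independent of $(B\zeta,H\zeta)$.

By (8), the first four moments of $\zeta_i$ differ from the Gaussian ones by at most $C\delta_i$. Write $\zeta^\circ=\zeta-\bar\zeta$. Conditionally on the design and labels,

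$$|\mathbb E\,\zeta^\top H\zeta-k|\le C\sum_i(\delta_i+\delta_i^2),$$

$$\mathrm{Var}(\zeta^{\circ\top}H\zeta^\circ)\le C\sum_iH_{ii}\,\mathbb E\zeta_i^4\le C\Big(k+\sum_i\delta_i\Big),\qquad\mathrm{Var}(\bar\zeta^\top H\zeta^\circ)\le C\Big(1+\sum_i\delta_i^2\Big)^2.$$

It follows that $\mathbb E|\zeta^\top H\zeta-k|\le C\big(1+\sqrt k+\sum_i(\delta_i+\delta_i^2)\big)$.

Shifting a $\chi^2_\nu$ variable by $t$ changes its law by at most $C|t|/\sqrt\nu$. We may thus replace $\zeta^\top H\zeta$ by $k$, jointly with $B\zeta$, at an expected cost of

$$C\Big(\sqrt{r\log(1/r)}+r\sqrt n\,\varepsilon\Big).$$

The same replacement is valid in the oracle experiment, where all $\delta_i=0$.

Steps 3–5 bound the distance between the two laws of the design, labels, fitted values and RSS. This statistic is sufficient in the oracle experiment. To complete the kernel, redraw the residual vector uniformly on the sphere of radius $\sqrt{\mathrm{RSS}}$ in the orthogonal complement of the columns of $D$. □

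## E INITIALIZATION AND COMPLETION OF THE PROOFS

### E.1 Proof of Proposition 5.1

**Starting value.** With probability $1-Ce^{-cm_0}$, every true group in the first batch has at least $c_0m_0/2$ units, $\|\xi\|^2\le2m_0$, and Fact A.4 holds with $\tau=c_0/(2K)$. The minimized criterion is at most $\|\xi\|^2$.

For each true group $k$, some fitted surface $j$ is nearest for at least $\tau m_0$ of its units. On these units, $\sum_i(x_i^\top(b_j-\beta_k))^2\le4\|\xi\|^2$. Hence $\|b_j-\beta_k\|\le C$. For small $r_0$, the map $k\mapsto j$ is a bijection.

**One refit.** Label a fresh batch of size $m$, either by the nearest-surface rule with $\max_j\|b_j-\beta_j\|\le C$, or by $\pi^\eta$ with $\varepsilon\le c$. Call the rule $\tilde\pi$ and the label $\tilde z$.

In both cases $e=y-x^\top\beta_{\tilde z}$ has bounded sub-Gaussian norm. For the first rule, $|e|\le|\xi|+2\max_j|x^\top(b_j-\beta_j)|$. For the second, the squared fitted residual under $\tilde z$ exceeds that under $z$ by more than $t$ with probability at most $Ce^{-ct}$.

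The mean of $\mathbf I(\tilde z=j)(1,xx^\top,xe,e^2)$ is within $C\,\mathrm{Cal}(\tilde\pi)$ of $\omega_j(1,I,0,1)$, using the operator norm for the matrix. Bernstein's inequality and a net on the sphere place the sample averages within $C\sqrt{(p+t)/m}$ of their means, with probability $1-Ce^{-t}$. Whenever the right side below is small, the refit therefore satisfies

$$\varepsilon_{\rm new}\le C\Big(\mathrm{Cal}(\tilde\pi)+\sqrt{(p+t)/m}\Big).\tag{10}$$

**Iteration.** For the nearest-surface rule,

$$\mathrm{Cal}(\tilde\pi)\le\mathbb E\big[(2+\|F_z\|^2+\|F_{\tilde z}\|^2)\mathbf I(\tilde z\ne z)\big]\le C\,\mathbb P(\tilde z\ne z)^{1/2}.$$

This tends to zero uniformly as $r\to0$. For small $r_0$ and large $C_0$, the second batch thus gives $\varepsilon^{(0)}\le c$ with probability $1-Cn^{-2}$.

On the batch of size $2^lm_0$, apply (10) with $t+L-l$ in place of $t$. By Lemma 4.2, for small $r_0$,

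$$\varepsilon^{(l)}\le\frac14\varepsilon^{(l-1)}+C\sqrt{\frac{p+t+L-l}{2^lm_0}}.$$

The errors stay below $c$, and the failure probabilities sum to at most $Ce^{-t}$. Since $2^Lm_0\ge cn$, the recursion gives

$$\varepsilon^{(L)}\le C(m_0/n)^2+C\sqrt{(p+t)/n}\le C\sqrt{(p+t)/n}.\qquad\square$$

### E.2 Proofs of Theorems 1.1–1.3

The lower bounds follow from Proposition 2.1. The upper bounds in Theorems 1.1 and 1.2 are trivial for $r>r_0$, so assume $r\le r_0$.

By (1), there is an event of probability $1-Cn^{-2}$ on which $\varepsilon\le c/T$ and on which $\varepsilon^2$ has expectation at most $Cp/n$. The same holds for the refit of an oracle half-sample, by standard Gaussian and binomial bounds. For that refit, $s^2$ is a normalized chi-square variable and $w$ is a multinomial proportion. Hence $\varepsilon_0$ has expectation at most $C/\sqrt n$ on the good event.

**The Gram statistic and $\Delta$.** Condition on $I_1$ and $\eta_1$. Name the groups to match the truth, which does not affect the final partition. By Lemmas 4.1 and 4.2, the Gram statistic $\mathcal G_2$ from the first pass may be replaced by an oracle statistic *independent of $I_1$*. The expected cost is at most

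$$C\sqrt{Tn}\cdot T^2q\sqrt{p/n}+Cn^{-2}=CT^{5/2}q\sqrt p+Cn^{-2}.$$

The second pass uses $I_2$ only through $\mathcal G_2$. After the replacement, $\eta_2$ is an oracle refit independent of $I_1$. Conditioning on $\mathcal G_2$, we may replace $\mathcal G_1$ by an independent oracle statistic at the same cost.

The sum $\mathcal G_1+\mathcal G_2$ then has the oracle law, which proves Theorem 1.2. Given its Gram statistic, an oracle sample is obtained by Haar rotations within groups and a uniform shuffle of the units. This proves the upper bounds on $\Delta$. The limits in Theorem 1.3 follow from these bounds, Proposition 2.1(i), and the identity

$$q\sqrt p=\big(1+1/(4r^2)\big)^{-(T-T^*)/2}.$$

**The bound on $\Delta_X$.** Run Algorithm 3.1 on $I_1$ alone and refit. The law of this pilot is within $Cr\sqrt p$ of that of an oracle refit. Use it in Lemma 4.3 to convert $I_2$. Then use the refit of the converted $I_2$ to convert $I_1$.

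The two replacements above apply again. Averaging the bound of Lemma 4.3 over the pilots shows that each costs at most $C(r\sqrt p+p\sqrt{r/n}+\sqrt{r\log(1/r)})$.

**The bound on $\Delta_{X,y}$.** Compute a pilot from each half by Proposition 5.1, and use it to draw the labels of the other half. Given the data and the pilots, the imputed label law is a product measure, as is the true posterior.

Their squared total variation distance is at most the sum of the squared Hellinger distances of the marginals. Each unit is independent of its pilot. By Lemma 4.2, this sum has expectation at most $Cnr\cdot p/n$ on the good event. Hence $\Delta_{X,y}\le C\sqrt{pr}$. □

### E.3 Proof of Proposition 3.2

Assign each unit to the nearest true surface. Call its label $z^\circ$ and its residual $e$, so that $|e|\le|\xi|$.

For a closest pair $(k,j)$, the event $\{z=k,\ x^\top(\beta_j-\beta_k)\in[1,2],\ \xi\in[2,3]\}$ has probability at least $cr$. On it, $e^2\le\xi^2-3$. Hence $\mathbb Ee^2\le1-cr$.

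The event $z^\circ\ne z$ forces a gap between two surfaces to be at most $2|\xi|$. Thus $\mathbb E[(1+\xi^2)\mathbf I(z^\circ\ne z)]\le Cr$. The average of $e_i^2$ in each assigned group is therefore $1+O(r)+O_P(n^{-1/2})$.

The covariates orthogonal to the span of the $\beta_j$ are independent of $(z^\circ,e)$. By the beta law used in (3), regressing $e$ on them removes $p(1+O(r))+O_P(\sqrt n)$ from the sum of squares in each group. Consequently,

$$\mathrm{RSS}_{\min}\le n-Kp-cnr+Cpr+O_P(\sqrt n).$$

For small $\kappa$ we have $Cpr\le cnr/2$, and the claim follows because $nr/\sqrt n\to\infty$. □
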